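# Bounding the Error of Maximum Likelihood Density Ratio Estimation by Monotone Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum Likelihood Mutual Information (MLMI) estimates the ratio of a joint density to the product of its marginals. Suzuki, Sugiyama, Sese and Kanamori (2008) established its convergence rate in the Hellinger distance. This paper gives a short proof of their theorem that invokes no result from empirical process theory. The main device is chaining along *decreasing* upper brackets. The increments are then non-positive, so the inequality $e^x\le 1+x+x^2$ for $x\le1$ controls all of them, for sample means and U-statistics alike. Adaptive truncation and peeling are not needed. Two hypotheses of the original theorem also turn out to be unnecessary.

## 1. Introduction

A standard measure of the dependence between two random vectors is their mutual information. It is the expectation of $\log g_0$ under the joint law, where

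$$g_0(\boldsymbol x,\boldsymbol y):=\frac{p_{\rm xy}(\boldsymbol x,\boldsymbol y)}{p_{\rm x}(\boldsymbol x)p_{\rm y}(\boldsymbol y)}$$

is the *density ratio*. The MLMI method of Suzuki et al. (2008) fits $g_0$ directly by maximum likelihood. Their main theorem bounds the Hellinger error by $n^{-1/(2+\gamma)}$ plus an approximation term, where $\gamma<2$ is the bracketing entropy exponent of the model.

Their proof rests on a maximal inequality for classes with bracketing (van de Geer, 2000, Theorem 5.11). Such inequalities are usually proved by chaining with *adaptive truncation*, which is a delicate argument. Moreover, MLMI is normalized by a U-statistic, so the proof of the inequality has to be run again for double sums. A peeling argument then produces the rate.

This paper replaces all of that by one lemma, proved in full with a union bound and two geometric series. Only upper deviations matter for the theorem. If a function is approached from above by a decreasing sequence, the increments have light upper tails however large they are, so there is no reason to truncate them. The rest of the proof is a direct comparison of the estimator with an arbitrary feasible function.

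## 2. Bounding the Error of MLMI

This section recalls the estimator and states the results.

### 2.1 Formulation

Let $\boldsymbol z_i=(\boldsymbol x_i,\boldsymbol y_i)$, $i=1,\dots,n$, with $n\ge2$, be independent with density $p_{\rm xy}$. Write $P$ and $Q$ for integration against $p_{\rm xy}$ and $p_{\rm x}p_{\rm y}$. Set $g_0=0$ where $p_{\rm x}p_{\rm y}=0$. Then $Pf=Q(g_0f)$ and $Qg_0=1$. The empirical counterparts of $P$ and $Q$ are

$$P_nf:=\frac1n\sum_{i=1}^n f(\boldsymbol z_i),\qquad Q_nf:=\frac1{n(n-1)}\sum_{i\ne j}f(\boldsymbol x_i,\boldsymbol y_j).$$

Let $\|\cdot\|_R$ be the norm of $L_2(R)$. For non-negative functions, the generalized Hellinger distance is

$$h_Q(g,g'):=\|\sqrt g-\sqrt{g'}\|_Q.$$

A *bracket* $[l,u]$ consists of the functions lying everywhere between two measurable functions $l\le u$. The number $N_{[]}(\epsilon,\mathcal H,d)$ is the least number of brackets with $d(l,u)\le\epsilon$ that cover $\mathcal H$.

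### 2.2 The Maximum Likelihood Estimator

Let $\mathcal F$ be a fixed set of basis functions, and let $\mathcal F_n\subset\mathcal F$ depend on the data in any way. Let $\mathcal G$ and $\mathcal G_n$ be the sets of finite linear combinations of $\mathcal F$ and $\mathcal F_n$ with non-negative coefficients. Put

$$\mathcal G^M:=\{g\in\mathcal G\mid \|g\|_\infty\le M\},\qquad \widehat{\mathcal G}_n:=\{g\in\mathcal G_n\mid Q_ng=1\}.$$

The feasible set $\widehat{\mathcal G}_n$ is convex, and the MLMI estimator is

$$\widehat g_n:=\operatorname*{arg\,max}_{g\in\widehat{\mathcal G}_n}P_n\log g .$$

As in Suzuki et al. (2008), the maximizer is assumed to exist and to be unique. Without uniqueness, the proof applies to every maximizer with finite log-likelihood.

### 2.3 Convergence Bound

The following conditions are items 2 and 3 of Assumption 1 in Suzuki et al. (2008).

**Assumption 1**

1. For some $\epsilon_0,\xi_0>0$, every $\varphi\in\mathcal F$ satisfies $0\le\varphi\le\xi_0$ and $Q\varphi\ge\epsilon_0$.
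2. For some $0<\gamma<2$ and $K$, and all $M,\epsilon>0$,
$$\log N_{[]}(\epsilon,\mathcal G^M,h_Q)\le K\big(\sqrt M/\epsilon\big)^\gamma .$$

Complete proofs of the next two statements are in the Appendix.

**Theorem 1** *Under Assumption 1 there are constants $C$ and $n_0$, depending only on $\gamma$, $K$ and $\xi_0/\epsilon_0$, such that for $n\ge n_0$, on an event of probability at least $1-4\exp(-n^{\gamma/(2+\gamma)})$,*

$$h_Q(\widehat g_n,g_0)^2\le 13\inf_{g\in\widehat{\mathcal G}_n}h_Q(g,g_0)^2+Cn^{-\frac2{2+\gamma}}. \tag{1}$$

*In particular, if $g_n^*$ maximizes $P\log g$ over $\widehat{\mathcal G}_n$, then*

$$h_Q(\widehat g_n,g_0)=\mathcal O_p\big(n^{-\frac1{2+\gamma}}+h_Q(g_n^*,g_0)\big). \tag{2}$$

**Corollary 2** *Under Assumption 1, if $g_0\in\mathcal G_n$ for all large $n$, then $h_Q(\widehat g_n,g_0)=\mathcal O_p(n^{-1/(2+\gamma)})$.*

Theorem 1 of Suzuki et al. (2008) is the conclusion (2) under two further hypotheses:

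$$g_0\le\eta_1\ \text{ on the support of }p_{\rm xy},\qquad \Pr\big(\widetilde c_0\le g_0/g_n^*\le c_0\big)\to1. \tag{3}$$

Neither is used here, so their theorem follows at full strength. Dropping the first hypothesis does not make MLMI consistent for unbounded ratios, because the approximation term then stays away from zero.

## 3. Relation to Existing Proofs

This section compares the argument with earlier ones and identifies what it borrows.

### 3.1 Density Ratio Estimation

Sugiyama et al. (2008) obtained a similar rate for ratios bounded above and away from zero. Suzuki et al. (2008) replaced the lower bound by the second condition in (3). Following van de Geer (2000, Theorem 7.6), they study $2\widehat g_n/(\widehat g_n+g_n^*)$ and use the optimality of both $\widehat g_n$ and $g_n^*$. Two of their ideas are kept here: feasible functions are bounded by $2\xi_0/\epsilon_0$, and brackets pass through a function that is monotone in each of two arguments.

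Nguyen et al. (2010) obtained the same rate for two independent samples and a fixed model containing $g_0$. They too quote maximal inequalities from van de Geer (2000). Their split of the error into a $P$-process and a $Q$-process reappears below.

### 3.2 Maximum Likelihood in Convex Models

The first-order condition $P_n(g/\widehat g_n)\le1$ is classical (Lindsay, 1983), and Patilea (2001) derived rates for misspecified convex models. Baraud and Birgé (2018, Section 6) show that maximum likelihood over a convex set of densities is a $\rho$-estimator. It therefore satisfies Hellinger bounds of the form (1) with no condition on likelihood ratios.

Their model is fixed and normalized by a known measure, whereas $\widehat{\mathcal G}_n$ is random and normalized by $Q_n$. Replacing the log-likelihood ratio by a bounded function whose mean and variance are controlled by Hellinger distances is the idea behind $\rho$-estimation. The function $\psi$ used below differs from theirs, and is chosen so that its brackets can be written down at once.

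### 3.3 Chaining with Brackets

Adaptive truncation goes back to Bass (1985) and Ossiander (1987); see also Pollard (2002). It is used because an increment with small $L_2$ norm may have a large supremum norm, which spoils Bernstein's inequality. Intersecting brackets to make them nested is standard in those proofs.

Lemma 3 below combines nested brackets with three other known ideas:

- Lower tails of sums of non-negative variables are controlled by second moments alone (see Maurer, 2003).
- A U-statistic is an average of means of independent variables (Hoeffding, 1963).
- Subtracting a quadratic term from the empirical process can replace localization (Wegkamp, 2003; Liang et al., 2015).

For $P_n$, a bound like that of Lemma 3 also follows from the classical theory, so the contribution is its proof. I have not found this way of avoiding adaptive truncation in the literature.

### 3.4 Discussions

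Table 1 compares the two proofs of (2).

Table 1: Ingredients of the original and present proofs.

| | Suzuki et al. (2008) | This paper |
|---|---|---|
| Maximal inequality | Quoted; rests on adaptive truncation | Proved by a union bound |
| U-statistics | Proof of the quoted result is rerun | Covered by the same lemma |
| Peeling | Used | Not used |
| Optimality of $g_n^*$ | Used | Not used |
| Hypotheses (3) | Assumed | Not assumed |
| Corollary 2 | A second peeling argument | Substitution into (1) |

## 4. Conclusions

The convergence theorem for MLMI follows from a one-sided chaining lemma and the first-order condition for the estimator. Chaining along decreasing upper brackets makes the lemma elementary and handles both empirical averages together. The resulting proof is self-contained and gives an oracle inequality under fewer hypotheses than the original.

## Appendix: Proof of Theorem 1 and Corollary 2

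### Proof of Theorem 1

Throughout, $\delta:=n^{-1/(2+\gamma)}$, so that $\delta^{-\gamma}=n\delta^2\ge1$.

**Step 1: Monotone chaining.**

**Lemma 3** *Let $(R_n,R)$ be $(P_n,P)$ or $(Q_n,Q)$. Let $\mathcal H$ be a fixed class of bounded measurable functions $f\le1$ with $\log N_{[]}(\epsilon,\mathcal H,L_2(R))\le A\epsilon^{-\gamma}$ for all $\epsilon>0$, where $0<\gamma<2$. There is $C_0=C_0(A,\gamma)$ such that, on an event of probability at least $1-2e^{-n\delta^2}$,*

$$(R_n-R)f\le 2Rf^2+C_0\delta^2\qquad\text{for all }f\in\mathcal H .$$

*Proof.* First consider a single bounded function $v\le1$, and let $m=\lfloor n/2\rfloor\ge n/3$. For a permutation $\pi$ of $\{1,\dots,n\}$, put $W_i^\pi=\boldsymbol z_{\pi(i)}$ in the case of $P_n$, and $W_i^\pi=(\boldsymbol x_{\pi(2i-1)},\boldsymbol y_{\pi(2i)})$ in the case of $Q_n$. Then $W_1^\pi,\dots,W_m^\pi$ are independent with law $R$, and $mR_nv$ is the average over $\pi$ of $\sum_{i\le m}v(W_i^\pi)$. By Jensen's inequality and $e^x\le1+x+x^2$ for $x\le1$,

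$$\mathrm E\,e^{mR_nv}\le(Re^v)^m\le e^{m(Rv+Rv^2)}.$$

Markov's inequality gives

$$\Pr\big((R_n-R)v>Rv^2+\tau\big)\le e^{-n\tau/3}\qquad(\tau>0). \tag{4}$$

This bound does not depend on how negative $v$ is.

For each $j\ge0$, cover $\mathcal H$ by at most $\exp(A2^jn\delta^2)$ brackets of size at most $\varepsilon_j:=2^{-j/\gamma}\delta$. Given $f\in\mathcal H$, let $U_j$ be the upper end of a level-$j$ bracket containing $f$, and put $u_j:=\min(1,U_0,\dots,U_j)$. Then

$$1\ge u_0\ge u_1\ge\dots\ge f,\qquad \|u_j-u_{j+1}\|_R\le\|u_j-f\|_R\le\varepsilon_j .$$

Since $\gamma<2$, we can fix $\rho$ with $2<\rho<2^{2/\gamma}$. Define

$$v_0:=u_0\le1,\qquad v_j:=\rho^j(u_j-u_{j-1})\le0\quad(j\ge1).$$

Thus (4) applies to every $v_j$. As $f$ varies, $v_j$ ranges over at most $\exp(2A2^jn\delta^2)$ non-random functions, because it is determined by the brackets at levels $0,\dots,j$. Let $D:=3(2A+1)$. By the union bound,

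$$(R_n-R)v_j\le Rv_j^2+D2^j\delta^2\qquad\text{for all }j\ge0\text{ and }f\in\mathcal H,$$

except on an event of probability at most $\sum_{j\ge0}\exp(-2^jn\delta^2)\le2e^{-n\delta^2}$.

Off that event, since $f\le u_J=\sum_{j\le J}\rho^{-j}v_j$ and $R(u_J-f)\le\varepsilon_J$,

$$(R_n-R)f\le\varepsilon_J+(R_n-R)u_J\le\varepsilon_J+Ru_0^2+\sum_{j\ge1}\rho^j\varepsilon_{j-1}^2+D\delta^2\sum_{j\ge0}(2/\rho)^j .$$

Both geometric series converge by the choice of $\rho$, so the last two terms are constant multiples of $\delta^2$. Finally, use $Ru_0^2\le2Rf^2+2\delta^2$ and let $J\to\infty$. ■

**Step 2: Two applications of Lemma 3.**

For $Q$-integrable $g\ge0$, put $s_g:=\sqrt{g/g_0}-1$ where $g_0>0$, and $s_g:=0$ elsewhere. Then $s_{g_0}=0$, and $Pf=Q(g_0f)$ gives

$$\|s_g-s_{g'}\|_P\le h_Q(g,g'),\qquad 2Ps_g=2Q\sqrt{gg_0}-2=Qg-1-h_Q(g,g_0)^2. \tag{5}$$

For $s,t\ge-1$, write $\bar s=\min(s,1)$ and $\bar t=\min(t,1)$, and define

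$$\psi(s,t):=1-(1-\bar s)(1+\bar t)=\bar s-\bar t+\bar s\bar t .$$

Both factors of the product $(1-\bar s)(1+\bar t)$ lie in $[0,2]$. Hence $\psi$ takes values in $[-3,1]$, is non-decreasing in $s$, non-increasing in $t$, and 2-Lipschitz in each variable. Also $\psi(0,0)=0$, and

$$1-\frac{1+t}{1+s}\ \le\ \psi(s,t)\ \le\ s+\frac{s^2}4+t^2-t, \tag{6}$$

where the left inequality is for $s>-1$. It holds because $1/(1+s)\ge1-\bar s$ and $t\ge\bar t$. The right inequality holds because $\bar s\bar t\le\bar s^2/4+\bar t^2$, and because $s+s^2/4$ and $t^2-t$ are increasing on $[1,\infty)$.

Let $M:=2\xi_0/\epsilon_0$. Functions with values in $[0,M]$ satisfy

$$\|g-g'\|_Q\le2\sqrt M\,h_Q(g,g'). \tag{7}$$

Suppose $g,g'\in\mathcal G^M$ lie in brackets $[l,u]$ and $[l',u']$ of $h_Q$-size at most $\epsilon$. We may take the endpoints to have values in $[0,M]$. By (5) and (7):

- $\psi(s_g,s_{g'})$ lies in $[\psi(s_l,s_{u'}),\psi(s_u,s_{l'})]$, which has $L_2(P)$-size at most $4\epsilon$;
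- $g'-g$ lies in $[l'-u,\,u'-l]$, which has $L_2(Q)$-size at most $4\sqrt M\epsilon$.

Each class is thus covered by $N_{[]}(\epsilon,\mathcal G^M,h_Q)^2$ such brackets. By Assumption 1.2, Lemma 3 applies to the functions $\psi(s_g,s_{g'})/256$ under $P$, and to $(g'-g)/(128M)$ under $Q$. Bound their second moments by $\psi(s,t)^2\le8(s^2+t^2)$, (5) and (7). Then, on an event of probability at least $1-4e^{-n\delta^2}$, all $g,g'\in\mathcal G^M$ satisfy

$$(P_n-P)\psi(s_g,s_{g'})\le\tfrac1{16}\big(h_Q(g,g_0)^2+h_Q(g',g_0)^2\big)+C_1\delta^2, \tag{8}$$

$$(Q-Q_n)(g-g')\le\tfrac1{16}h_Q(g,g')^2+C_1\delta^2, \tag{9}$$

where $C_1=C_1(\gamma,K,M)$. After discarding a null set, we also have $g_0(\boldsymbol z_i)>0$ for all $i$.

**Step 3: Proof of (1).**

Work on the event of Step 2, with $n$ so large that $C_1\delta^2\le7/8$. The remaining argument is deterministic.

We first check that $\widehat{\mathcal G}_n\subset\mathcal G^M$. By Assumption 1.1, every $g=\sum_l\alpha_l\varphi_l\in\mathcal G$ satisfies

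$$\|g\|_\infty\le\xi_0\sum_l\alpha_l\le\frac M2\,Qg .$$

If a feasible $g$ had $Qg>2$, then $k:=2g/Qg$ would lie in $\mathcal G^M$, with $Qk=2$ and $Q_nk<1$. But (9) for the pair $(k,0)$ gives $(Q-Q_n)k\le\frac18+\frac78=1$, a contradiction. So every feasible $g$ has $Qg\le2$ and lies in $\mathcal G^M$.

If $\widehat g_n$ vanishes at some $\boldsymbol z_i$, then every feasible function has log-likelihood $-\infty$. Uniqueness then forces $\widehat{\mathcal G}_n=\{\widehat g_n\}$, and (1) is trivial. So assume that $\widehat g_n(\boldsymbol z_i)>0$ for all $i$. Fix any $g\in\widehat{\mathcal G}_n$ and put

$$a:=h_Q(\widehat g_n,g_0),\qquad b:=h_Q(g,g_0),\qquad F:=\psi(s_{\widehat g_n},s_g).$$

Since $\widehat{\mathcal G}_n$ is convex, the function $\alpha\mapsto P_n\log(\widehat g_n+\alpha(g-\widehat g_n))$ on $[0,1]$ is largest at $0$. Differentiating there gives $P_n(g/\widehat g_n)\le1$. By the left half of (6) and the Cauchy–Schwarz inequality,

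$$P_nF\ge1-P_n\sqrt{g/\widehat g_n}\ge0 .$$

By the right half of (6) and by (5),

$$PF\le\tfrac12Q(\widehat g_n-g)-\tfrac14a^2+\tfrac32b^2 .$$

Since $Q_n\widehat g_n=Q_ng=1$ and $h_Q(\widehat g_n,g)^2\le2(a^2+b^2)$, inequality (9) gives

$$Q(\widehat g_n-g)\le\tfrac18(a^2+b^2)+C_1\delta^2 .$$

Combining these three bounds with (8),

$$0\le P_nF\le PF+\tfrac1{16}(a^2+b^2)+C_1\delta^2\le-\tfrac18a^2+\tfrac{13}8b^2+\tfrac32C_1\delta^2 .$$

Hence $a^2\le13b^2+12C_1\delta^2$ for every $g\in\widehat{\mathcal G}_n$, which is (1). Taking $g=g_n^*$ gives (2). ■

### Proof of Corollary 2

Since $g_0\in\mathcal G$, it is bounded. Terms of $Q_ng_0$ with disjoint index pairs are independent, so $\operatorname{Var}(Q_ng_0)=\mathcal O(1/n)$ and $Q_ng_0=1+\mathcal O_p(n^{-1/2})$. With probability tending to one, $g:=g_0/Q_ng_0$ is therefore feasible, and

$$h_Q(g,g_0)=\big|(Q_ng_0)^{-1/2}-1\big|=\mathcal O_p(n^{-1/2}).$$

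Substituting this $g$ into (1) proves the claim. ■
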